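# Minimax estimation of discrete parameters with a bounded sum: the exact reach of vertex priors

Claude

*Autonomous unpublished manuscript*

**Abstract**

For one Poisson count with mean $n\theta$, $0\le\theta\le m$, the prior on the two end points is known to be least favourable under squared error loss exactly when $nm\le c_0\approx0.913$. We determine how far this extends to $k\ge2$ independent Poisson counts with means $n\theta_i$ and $\theta_1+\dots+\theta_k\le m$. For every such $k$, a prior on the vertices of the simplex is least favourable iff $nm\le c_1\approx0.804$. For $c_1<nm\le c_0$, the least favourable prior is unique and has a Dirichlet component on the face $\sum\theta_i=m$, so that no discrete prior is least favourable. The origin and that face never carry a least favourable prior if $nm>c_2\approx2.187$, and for $k\ge38$ they always do if $nm\le c_2$. Exact vertex thresholds, free of $k$, are also obtained for Multinomial counts and for Negative Multinomial counts of shape at least 12.

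*MSC:* 62C20; 62C10; 62F30

*Keywords:* Minimax estimation; Least favourable prior; Simplex; Poisson mixtures; Dirichlet distribution

## 1. Introduction

Least favourable priors on small convex parameter spaces tend to lie on the boundary (DasGupta, 1985), but it is seldom known how small the space has to be. Marchand and Parsian (2006) studied this for a scalar $\theta\in[0,m]$ in count models that are degenerate at $\theta=0$. From the probability of observing zero they derived a constant $m_0$. In the Poisson case, the Binomial case (see also Marchand and MacGibbon, 2000) and many Negative Binomial cases, a prior on $\{0,m\}$ is least favourable iff $m\le m_0$. Jafari Jozani and Marchand (2007) extended the approach to scalar parametric functions.

We ask how far these results can be carried when the counted events are of $k\ge2$ types, all $k$ rates are to be estimated, and the bound applies to their sum. The interval becomes a simplex and its end points become $k+1$ vertices. Our findings, all for squared error loss, are as follows.

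(i) For Poisson mixture and Multinomial models with total count $N$, a lower bound on the minimax risk rules out all vertex priors once $E[N^{-1};N\ge1]>P(N=0)$ at $\sum\theta_i=m$ (Theorem 1). For Poisson and Multinomial counts this gives the exact threshold $m_*$. It is the same for all $k\ge2$ and is strictly below $m_0$ (Corollary 1).

(ii) For the same two models we give a minimax estimator on the remaining range $m_*<m\le m_0$. There the least favourable prior is not discrete in the Poisson case. For $n$ Multinomial trials and fixed $k$, it needs of the order of $n^{k-1}$ support points (Corollary 1).

(iii) For Poisson counts, arbitrary priors on the origin and the outer face extend the range to at most $nm=c_2\approx2.187$. For $k\ge38$ they extend it exactly that far (Theorem 3).

Earlier work on constrained vectors of counts includes Johnstone and MacGibbon (1992), with asymptotic results for Poisson simplices under normalized loss, MacGibbon (2010) on linear versus nonlinear minimax risk, and Braess and Dette (2004) on asymptotic Multinomial risks. On the outer face alone, our problem is that of estimating Multinomial proportions from a sample of random size. Dirichlet equalizer priors are due to Steinhaus (1957) and Trybuła (1958) for a fixed size, and were adapted to a random size by He (1990) and Amrhein (1995). We borrow that construction and claim no novelty for the problem restricted to the face. Our contribution concerns the solid simplex, where the total rate is unknown and $N$ is not ancillary. We know of no earlier exact threshold in that setting.

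## 2. Preliminaries

Write $|x|=\sum_i x_i$, $\mathbf 1=(1,\dots,1)$, and $e_i$ for the unit vectors. Throughout, $k\ge2$ and $\kappa=k-1$. We estimate $\theta$ with loss $\|d-\theta\|^2$, and set
$$\Theta_m=\{\theta\in[0,\infty)^k:|\theta|\le m\},\qquad F=\{\theta\in\Theta_m:|\theta|=m\},\qquad B=F\cup\{0\}.$$
The minimax risk over $\Theta_m$ is $\rho$. A prior is *least favourable* if its Bayes risk is $\rho$. A *vertex prior* is one carried by $\{0,me_1,\dots,me_k\}$.

### 2.1. Distributional assumptions

**Definition 1.** The observation $X=(X_1,\dots,X_k)$ follows one of two models.

(a) *Poisson mixture.* Given an unobserved $\Lambda\ge0$ of known law, with $0<E\Lambda<\infty$, the $X_i$ are independent Poisson$(\Lambda\theta_i)$. We set $G(t)=Ee^{-t\Lambda}$ and $\bar n=\infty$.

(b) *Multinomial.* The $X_i$ are the counts, in $n$ trials, of $k$ out of $k+1$ cells, with probabilities $\theta_i$, and $m<1$. We set $G(t)=(1-t)^n$ and $\bar n=n$.

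The choice $\Lambda\equiv n$ is the Poisson model, and a Gamma $\Lambda$ gives the Negative Multinomial. By Bernstein's theorem, (a) covers every nonconstant completely monotone $G$ with $G(0)=1$ and finite $G'(0)$.

Let $N=|X|$ and write $\theta=smp$, with $0\le s\le1$ and $p$ a probability vector. Both models have the following elementary properties.

- Given $N$, $X$ is Multinomial$(N,p)$.
- The law of $N$ depends only on $s$, and $P_\theta(N=0)=G(sm)$ is convex in $s$.
- The law of $N$ at $s$ is that of $N_s$, where $N$ is drawn at $s=1$ and $N_s\mid N\sim\mathrm{Bi}(N,s)$.
- At $s=1$, every integer $j$ with $0\le j\le\bar n$ has positive probability.

Expectations of functions of $N$ without a subscript are taken at $s=1$.

**Definition 2.** We set
$$g=G(m),\qquad \mu=EN=-mG'(0),\qquad H=E[N^{-1};N\ge1],\qquad \Phi(g)=\frac{2\sqrt g(1+\sqrt g)}{1+2\sqrt g}.$$
The constant $m_0$ of Marchand and Parsian (2006) is defined by: $m\le m_0$ iff $\mu\le\Phi(g)$.

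The function $\Phi$ is increasing, $\Phi(1/2)=1$, and $\Phi(g)>2g$ for $0<g<1/2$. In the Poisson case $nm_0=c_0\approx0.912955$.

### 2.2. Minimaxity

**Lemma 1.** *Let*
$$\psi(z)=g+E\left[\frac{z^2-N}{(N+z)^2};\,N\ge1\right],\qquad z\ge0.$$
*There is a smallest $\beta\ge0$ with $\psi(\beta)\ge0$. It is positive iff $H>g$, and then $\psi(\beta)=0$. If $g\ge1/4$, then $\beta\le1/2$.*

**Proof.** The integrand has derivative $2(1+z)N/(N+z)^3$. So $\psi$ increases strictly and continuously from $g-H$ to 1. For $j\ge1$ we have $(j-\frac14)/(j+\frac12)^2\le\frac13$, whence $\psi(1/2)\ge g-(1-g)/3$. □

Put $\ell(j)=j/(j+\beta)$ and $h(j)=j/(j+\beta)^2$, with $\ell(0)=h(0)=0$, and let
$$v=E(1-\ell(N))^2=g+E\left[\frac{\beta^2}{(N+\beta)^2};\,N\ge1\right].$$
Since $\psi(\beta)=v-Eh(N)$,
$$Eh(N)\le v,\quad\text{with equality if }\beta>0.\tag{1}$$
If $\kappa v<1$, let $r$ be the unique root in $(0,1)$ of $r^2=g(1-r)^2+\kappa v$. Otherwise let $r=1$. Set
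$$V=g(1-r)^2+\kappa v,\qquad \rho^*=m^2V/k.$$
Then $V\ge r^2$, with equality iff $\kappa v\le1$.

**Definition 3.** The prior $\pi^*$ has mass $\epsilon=g(1-r)/\{r+g(1-r)\}$ at the origin. With the remaining probability $\theta=mp$, where $p$ is Dirichlet$(\beta/k,\dots,\beta/k)$ if $\beta>0$, and uniform on $\{e_1,\dots,e_k\}$ if $\beta=0$.

The posterior probability of $F$ given $X=0$ is $r$. Hence a Bayes estimator for $\pi^*$ is
$$\delta^*(0)=\frac{rm}{k}\mathbf 1,\qquad \delta^*(x)=m\,\frac{x+(\beta/k)\mathbf 1}{|x|+\beta}\quad(x\ne0).\tag{2}$$
Formally taking $k=1$ gives the estimator of Marchand and Parsian (2006).

**Lemma 2.** *Let $\theta=smp$ and $u=(k\|p\|^2-1)/\kappa\in[0,1]$. For any values $\beta\ge0$ and $r\in[0,1]$, the estimator (2) has risk given by*
$$\frac{k}{m^2}R(\theta,\delta^*)=f(s)+\kappa\{u\,a(s)+(1-u)\,b(s)\},\tag{3}$$
*where*
$$f(s)=G(sm)(r-s)^2+\{1-G(sm)\}(1-s)^2,\qquad a(s)=E(\ell(N_s)-s)^2,\qquad b(s)=Eh(N_s).$$

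**Proof.** The component of $\delta^*-\theta$ along $\mathbf 1$ has squared length $(|\delta^*|-sm)^2/k$, which gives the term $f$. Given $N$, the orthogonal component has mean $m(\ell(N)-s)(p-\mathbf 1/k)$ and total variance $m^2h(N)(1-\|p\|^2)$. Finally, $\|p-\mathbf 1/k\|^2=\kappa u/k$ and $1-\|p\|^2=\kappa(1-u)/k$. □

**Lemma 3.** (a) *The Bayes risk of $\pi^*$ is $\rho^*$, and no prior on $B$ has a larger one. In particular, some prior on $B$ is least favourable iff $\pi^*$ is.*

(b) *If $R(\theta,\delta^*)\le\rho^*$ on $\Theta_m$, then $\delta^*$ is minimax and $\pi^*$ is least favourable.*

(c) *If $\pi^*$ is least favourable, then $R(\theta,\delta^*)\le\rho^*$ for all $\theta\in\Theta_m$ on the coordinate axes, and for all $\theta\in\Theta_m$ when $\beta>0$.*

**Proof.** The right side of (3) is $r^2$ at the origin. Also $f(1)=g(1-r)^2$, $a(1)=v$ and $b(1)=Eh(N)$. By (1), the risk of $\delta^*$ is at most $\rho^*$ on $B$, with equality $\pi^*$-almost surely. This gives (a) and (b).

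For (c), a minimax estimator exists. Indeed, we may project a minimizing sequence onto $\Theta_m$, take a subsequence converging at every $x$, and apply Fatou's lemma. If $\rho=\rho^*$, this estimator is Bayes for $\pi^*$, so it agrees with $\delta^*$ at each $x$ of positive marginal probability. These include all $x=je_i$ with $j\le\bar n$, and all $x$ with $|x|\le\bar n$ when $\beta>0$. □

**Lemma 4.** *Suppose that $R(\theta,\delta^*)<\rho^*$ for all $\theta\in\Theta_m\setminus B$.*

(a) *If $\beta=0$, or if the model is a Poisson mixture, then $\pi^*$ is the only least favourable prior.*

(b) *If $\beta>0$ and the model is Multinomial, every least favourable prior is carried by $B$. The smallest possible number of its support points on $F$ lies between*
$$\binom{\lfloor (n+1)/2\rfloor+k-1}{k-1}\quad\text{and}\quad\binom{n+k}{k-1}.\tag{4}$$

**Proof.** Let $\pi$ be least favourable. Its Bayes risk is $\rho^*$ and $R(\cdot,\delta^*)\le\rho^*$. Hence $\delta^*$ is Bayes for $\pi$ and $\pi(B)=1$. Also $\pi(F)>0$, because $\rho^*>0$.

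Let $\xi$ be the law of $p$ given $\theta\in F$, and $M(x)=\int\prod_i p_i^{x_i}\,d\xi$. Equating the posterior mean at $x=0$ with (2) gives $\pi(\{0\})=\epsilon$ and $M(e_i)=1/k$. At any $x$ with $1\le|x|\le\bar n$ and $M(x)>0$, it gives
$$M(x+e_i)=M(x)\,\frac{x_i+\beta/k}{|x|+\beta}.$$
If $\beta=0$, then $M(2e_i)=M(e_i)$. So $p_i\in\{0,1\}$ almost surely and $\pi=\pi^*$. If $\beta>0$, induction shows that $\xi$ has the Dirichlet moments of all degrees up to $\bar n+1$. When $\bar n=\infty$, these determine $\xi$. This proves (a).

For (b) we use the classical counting argument for cubature formulas (Stroud, 1971). The first number in (4) is the dimension of the space of polynomials on $F$ of degree at most $\lfloor(n+1)/2\rfloor$. If $\xi$ had fewer support points, a nonzero such polynomial would vanish on all of them. Its square would then have integral zero under $\xi$ and a positive Dirichlet integral, a contradiction.

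Conversely, by Carathéodory's theorem some $\xi$ with at most $\binom{n+k}{k-1}$ atoms has the Dirichlet moments up to degree $n+1$. Together with mass $\epsilon$ at the origin, it yields Bayes estimator $\delta^*$ and Bayes risk $\rho^*$. □

## 3. Main results

We begin with the lower bound, then give conditions under which it is attained, and finally find where it ceases to be attained for Poisson counts.

**Theorem 1.** *For every model in Definition 1 and every $k\ge2$, $\rho\ge\rho^*$. If $H>g$, then $\rho^*$ strictly exceeds the Bayes risk of every vertex prior, so that no vertex prior is least favourable.*

**Proof.** The first claim follows from Lemma 3(a). For fixed $g$, $V$ is a strictly increasing function of $v$: it equals $r^2$ while $\kappa v\le1$, and $\kappa v$ afterwards. Let $r^0$ and $V^0$ be the values obtained with $g$ in place of $v$. By Lemma 2, the estimator (2) with $(0,r^0)$ in place of $(\beta,r)$ has risk at most $m^2V^0/k$ at every vertex. This bounds the Bayes risk of any vertex prior. If $H>g$, then $\beta>0$, so $v>g$ and $V>V^0$. □

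For the upper bound, set
$$\nu=\frac{\mu}{(1+\beta)^2},\qquad A(r)=(1+r)(1-\mu)-(1-r)(1-2g),$$
and
$$Q=(1-r)A(r)+\kappa(2v-\nu)=2(V-r^2)+2r-\mu(1-r^2)-\kappa\nu.\tag{5}$$

**Lemma 5.** (a) *The derivative of (3) in $s$ at $s=0$ is $\mu(1-r^2)-2r+\kappa\nu$.*

(b) *If $\beta\le1/2$, then for all $\theta=smp\in\Theta_m$,*
$$V-\frac{k}{m^2}R(\theta,\delta^*)\ge(V-r^2)(1-s)^2+Q\,s(1-s).\tag{6}$$

**Proof.** Given $N\ge1$, let $K\sim\mathrm{Bi}(N-1,s)$. For bounded $\varphi$ we have $E[N_s\varphi(N_s)]=sE[N\varphi(1+K)]$. Since $\ell(j)^2=jh(j)$,
$$\frac{b(s)}s=E\frac{N}{(1+K+\beta)^2},\qquad \frac{a(s)}s=E[Nh(1+K)]-2E\ell(N_s)+s.\tag{7}$$
Both expressions tend to $\nu$ as $s\to0$, by dominated convergence. With $f'(0)=\mu(1-r^2)-2r$, this proves (a).

The Binomial expectation of a convex sequence is convex in the success probability. The sequence $\ell$ is concave on $j\ge0$, and $(j+\beta)^{-2}$ is convex on $j\ge1$. So is $h$ when $\beta\le1/2$, because $h''(j)=(2j-4\beta)/(j+\beta)^4$. Both functions in (7) are therefore convex. They equal $\nu$ at 0 and are at most $v$ at 1, so they are at most $(1-s)\nu+sv$. Equivalently,
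$$v-\max\{a(s),b(s)\}\ge v(1-s)^2+(2v-\nu)s(1-s).\tag{8}$$

Next, writing $G$ for $G(sm)$, expansion gives
$$g(1-r)^2-f(s)=\{g(1-r)^2-r^2\}(1-s)^2+(1-r)D,$$
$$D=(1+r)(1-s)(G-1+s)+(1-r)s\{g(2-s)-G\}.$$
By convexity, $1-\mu s\le G\le1-s+gs$. Using the lower bound in the first term of $D$ and the upper bound in the second gives $D\ge A(r)s(1-s)$. Adding $\kappa$ times (8) yields (6). □

**Theorem 2.** *For the models of Definition 1 and $k\ge2$:*

(a) *If $\beta\le1/2$ and $Q\ge0$, then $\delta^*$ is minimax, $\pi^*$ is least favourable, and $\rho=\rho^*$. If moreover $Q>0$, the conclusions of Lemma 4 hold.*

(b) *If $\kappa v\le1$, which is always so for $k=2$, then $Q\ge0$ is necessary for a prior on $B$ to be least favourable.*

(c) *If $m\le m_0$ and $\mu<2H$, then $\beta\le1/2$ and $Q>0$ for every $k\ge2$.*

**Proof.** Part (a) follows from (6) and Lemma 3(b). In (b), $V=r^2$, so the risk at the origin is $\rho^*$. By Lemma 5(a) and (5), the slope of (3) there is $-Q$. Lemma 3(c) forces $Q\ge0$.

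For (c), the inequalities $1-g\le\mu\le\Phi(g)$ give $(1-\sqrt g)(1+2\sqrt g)\le2\sqrt g$, that is, $g\ge1/4$. Hence $\beta\le1/2$. Also $\mu\le1$: this follows from $\mu\le\Phi(g)$ if $g\le1/2$, and from $\mu<2H\le2(1-g)$ otherwise.

Since $r^2\ge g(1-r)^2$, $r$ lies in $[r_0,1]$, where $r_0=\sqrt g/(1+\sqrt g)$. The function $A$ is affine, with
$$A(r_0)=\frac{1+2\sqrt g}{1+\sqrt g}\{\Phi(g)-\mu\}\ge0,\qquad A(1)=2(1-\mu)\ge0.$$
So $A(r)\ge0$. Finally, $j+\beta\le j(1+\beta)$ for $j\ge1$, and (1) gives $2v\ge2H/(1+\beta)^2>\nu$. By (5), $Q>0$. □

For the Poisson and Multinomial models respectively,
$$\frac Hg=\sum_{j\ge1}\frac{(nm)^j}{j\,j!}\qquad\text{and}\qquad\frac Hg=\sum_{j=1}^n\frac1j\binom nj\Big(\frac m{1-m}\Big)^j.$$
Each increases from 0 to $\infty$. Let $m_*$ be the value of $m$ at which it equals 1. In the Poisson case $nm_*=c_1\approx0.80435$.

**Corollary 1.** *For the Poisson and Multinomial models, $m_*<m_0$, and the following hold for every $n$ and every $k\ge2$.*

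(a) *A vertex prior is least favourable iff $m\le m_*$.*

(b) *For $m\le m_0$, the estimator (2) is minimax, with maximum risk $m^2V/k$.*

(c) *Let $m_*<m\le m_0$. In the Poisson model, $\pi^*$ is the only least favourable prior, and it is not discrete. In the Multinomial model, the smallest number of support points on $F$ of a least favourable prior lies between the bounds (4).*

**Proof.** Let $m\le m_0$. Since $g\le e^{-\mu}$, we have $\mu\le\Phi(e^{-\mu})$, and so $\mu=nm\le c_0<0.92$.

Now $H/\mu=E(1+N')^{-2}$, where $N'$ is Poisson$(\mu)$ or $\mathrm{Bi}(n-1,m)$. A Bernoulli$(m)$ variable is stochastically smaller than a Poisson$(m/(1-m))$ variable, and $(n-1)m/(1-m)\le nm$ because $nm\le1$. In both cases $N'$ is thus stochastically smaller than Poisson$(0.92)$, and
$$H/\mu\ge e^{-0.92}\left(1+\frac{0.92}4+\frac{0.92^2}{18}\right)>\frac12.$$
Theorem 2(c) therefore applies for all $m\le m_0$.

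At $m=m_0$ we have $\Phi(g)=\mu<1$, so $g<1/2$ and $2H>\Phi(g)>2g$. Hence $m_*<m_0$. Parts (a)–(c) now follow from Theorems 1 and 2 and Lemma 4. □

**Example 1** (*Negative Multinomial*). Let $G(t)=(1+t/\alpha)^{-q}$ with shape $q=n\alpha\ge12$, and put $x=qm/(\alpha+m)$. With $(q)_j$ the rising factorial,
$$\frac Hg=\sum_{j\ge1}\frac{(q)_j}{q^j}\,\frac{x^j}{j\,j!}.$$
This is increasing in $m$, and equals 1 at a point $m_*$ where $x\le c_1<0.805$. Since $(1-x/q)^{-q-1}$ decreases in $q$, at $m_*$ we have
$$\mu/g=x(1-x/q)^{-q-1}\le0.805\,(1-0.805/12)^{-13}<2.$$
Also $g=H\le1-g$ there, so $\mu<2H=2g\le\Phi(g)$. By (7) with $\beta=0$, $H/\mu$ is nonincreasing in $m$. Theorem 2(c) thus applies for all $m\le m_*$ and, by continuity, slightly beyond. For every $k\ge2$, a vertex prior is least favourable iff $m\le m_*$, and just above $m_*$ no discrete prior is.

**Example 2** (*Two counts*). For $k=2$, Theorems 1 and 2 settle every model of Definition 1. A vertex prior is least favourable iff
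$$H\le g\quad\text{and}\quad\mu(2-r^2)\le2r,\qquad\text{where } r^2=g\{1+(1-r)^2\}.$$
The second condition cannot be dropped. For $G(t)=1/(1+t)$ we have $H/g=\log(1+m)$, so the first condition reads $m\le e-1$. The second reads $m\le1$, since $r$ decreases in $m$ and equality holds at $m=1$, $r=\sqrt3-1$.

We now examine how long the Dirichlet solution persists for Poisson counts. By scaling, take $n=1$. Let $m>c_1$, so that $\beta>0$. By the implicit function theorem, $\beta$ is smooth in $m$. Define
$$I(t)=e^{-t}\sum_{j\ge0}\frac{t^j}{j!\,(j+1+\beta)^2}=\int_0^1e^{-t(1-z)}z^\beta\log(1/z)\,dz.$$
Then $b(s)=smI(sm)$ and $v=mI(m)$. Let $Z$ have density proportional to the integrand at $t=m$, and put
$$W=m(1-Z)\in(0,m),\qquad \tau=1-EW,\qquad L=m+2\beta+1.$$
Since $EW^j=(-m)^jI^{(j)}(m)/I(m)$,
$$b'(1)=v\tau,\qquad b''(1)=v(EW^2-2EW).\tag{9}$$

**Lemma 6.** *For the Poisson model with $n=1$ and $m>c_1$,*
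$$1/v=L+\tau,\qquad EW^2=2-\beta^2-(L+2)\tau.\tag{10}$$
*If $\tau\ge0$, then $\beta<1$ and $1/v<m+3$. If $\tau=0$, then also*
$$m^2-(1+\beta^2)m\le2\beta^3+4\beta^2-3.\tag{11}$$

**Proof.** Differentiating the Poisson probabilities gives $b'(1)=E[(N-m)h(N)]$, so $E[Nh(N)]=v(m+\tau)$. Expanding $1=E[(N+\beta)^2/(N+\beta)^2]$ and using (1) gives $1=E[Nh(N)]+2\beta v+v$. This is the first identity in (10).

The series for $I$ shows that $(t\frac d{dt}+\beta+1)^2(e^tI)=e^t$, that is,
$$t^2I''+t(2t+2\beta+3)I'+\{(t+\beta+1)^2+t\}I=1.\tag{12}$$
Set $t=m$ and divide by $I(m)$, noting that $1/I(m)=m(L+\tau)$. This gives the second identity.

Now $EW^2>(EW)^2\ge1-2\tau$, so $L\tau<1-\beta^2$. If $\tau\ge0$, then $\beta<1$. Since $L>1+\beta$, also $\tau<1-\beta$, whence $L+\tau<m+3$.

Differentiating (12) in $t$ gives
$$EW^3=(2m+2\beta+5)EW^2-\{(m+\beta+1)^2+5m+2\beta+3\}EW+m(2m+2\beta+3).$$
When $\tau=0$, this equals $m^2-2\beta^2m+6-6\beta^2-2\beta^3$. Substituting the three moments into $E[(m-W)(W-1)^2]\ge0$ gives (11). □

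**Lemma 7.** *There is a constant $c_2\in(2,2.5)$ such that $\tau>0$ for $c_1<m<c_2$, $\tau=0$ at $m=c_2$, and $\tau<0$ for $m>c_2$. Moreover, $\beta>0.55$ for $m\ge1.7$.*

**Proof.** We first show that $\tau'<0$ at every zero of $\tau$. Primes in this proof denote total derivatives in $m$.

Let $Y$ have probabilities $P(Y=j)=P(N=j)h(j)/v$, $j\ge1$. The integral defining $I$ shows that $Y-1$ is a Poisson mixture with random mean $m-W$. At a zero of $\tau$, (10) therefore gives
$$EY=m,\qquad \operatorname{Var}Y=(m-1)+(1-\beta^2)=m-\beta^2=:S.$$
Let $J=E(Y+\beta)^{-1}$. At $z=\beta$, the partial derivatives of $\psi$ are
$$\partial_z\psi=2(1+\beta)vJ,\qquad m\,\partial_m\psi=v(\beta^2-EY)=-vS.$$
Hence $m\beta'=S/\{2(1+\beta)J\}$. From $v=Eh(N)$ we get $mv'=v\tau-2vJm\beta'=-vS/(1+\beta)$. Differentiating $\tau=1/v-L$ now yields
$$m\tau'=\frac S{1+\beta}\Big(L-\frac1J\Big)-m.\tag{13}$$

Since $EW=1$ and $0<W<m$, we have $m>1$ and $2-\beta^2=EW^2\le m$. So $\eta=S/(m-1)$ lies in $(0,2]$. By the Cauchy–Schwarz inequality,
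$$1-(1+\beta)J=E\frac{Y-1}{Y+\beta}\ge\frac{(m-1)^2}{E[(Y-1)(Y+\beta)]}=\frac{m-1}{m+\beta+\eta}.$$
This rearranges to
$$L-\frac1J\le\frac{(m+\beta)\eta+(1+\beta)^2}{1+\beta+\eta}.$$
Inserting this into (13), we see that $\tau'<0$ provided
$$\eta\{m^2-(1+\beta^2)m-\beta^3\}<\beta^2(1+\beta)^2.\tag{14}$$
By (11), the left side is at most $2\max\{0,\beta^3+4\beta^2-3\}$. Since $0<\beta<1$ and
$$\beta^2(1+\beta)^2-2(\beta^3+4\beta^2-3)=(1-\beta^2)(6-\beta^2)>0,$$
inequality (14) holds. Thus $\tau$ has at most one zero, and it changes there from positive to negative.

To locate the zero, note that for $0<z\le1$ we have $\beta>z$ iff
$$\sum_{j\ge1}\frac{m^j}{j!}\,\frac{j-z^2}{(j+z)^2}>1.$$
The terms are nonnegative and nondecreasing in $m$. The first seven already sum to more than 1 at each of $(m,z)=(1.7,0.55)$, $(2,0.75)$ and $(2.5,1)$. The first case gives the last claim of the lemma. The third gives $\tau<0$ at $m=2.5$, by Lemma 6.

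At $m=2$ we have $\beta>0.75$. For fixed $m$, $EW$ decreases in $\beta$, because the density of $Z$ has monotone likelihood ratio in $\beta$. It therefore suffices to check that $1-EW>0$ when $\beta$ is replaced by $0.75$. By the computation in (9), this quantity has the sign of
$$\sum_{j\ge1}\frac{2^j}{j!}\,\frac{j(j-2)}{(j+0.75)^2}.$$
Only the first term is negative, and the first six sum to more than $0.03$. So $\tau>0$ at $m=2$. □

A numerical evaluation gives $c_2\approx2.187$. The next proof uses only $2<c_2<2.5$.

**Theorem 3.** *Let $X_1,\dots,X_k$ be independent Poisson$(n\theta_i)$ with $\theta\in\Theta_m$.*

(a) *If $k\ge2$ and $nm>c_2$, no prior on $B$ is least favourable, and $\rho>\rho^*$.*

(b) *If $k\ge38$ and $nm\le c_2$, then $\delta^*$ is minimax and $\pi^*$ is the only least favourable prior. For $c_1<nm\le c_2$, this prior is a Dirichlet law on $F$ and has no atoms.*

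**Proof.** Take $n=1$.

(a) Suppose that $\pi^*$ is least favourable. By Lemma 3(c), the expression (3) is at most $V$ throughout $\Theta_m$.

If $r=1$, then $f'(1)=0$, while $b'(1)=v\tau<0$. Along $p=\mathbf 1/k$, where $u=0$, (3) then exceeds $V$ for $s$ slightly below 1. This is a contradiction.

If $r<1$, then $V=r^2$, and Lemma 5(a) gives $m(1-r^2)+\kappa\nu\le2r$. By (1), $E[\beta/(N+\beta)]=(1+\beta)v$. Jensen's inequality then gives $(1+\beta)^2v^2\le v$, so $\nu\ge mv$. Therefore
$$2r\ge m(1-r^2+\kappa v)=m\{1-g(1-r)^2\}\ge mr,$$
which contradicts $m>2$. Lemma 3(a) completes the proof of (a).

(b) For $m\le c_1$, Theorem 2(a,c) applies, as in the proof of Corollary 1. Let $c_1<m\le c_2$. Then $\tau\ge0$, and $v>2/11$ by Lemma 6. Hence $\kappa v>1$, so that $r=1$, $\epsilon=0$, $V=\kappa v$ and $f(s)=(1-s)^2$.

We first compare $a$ with $b$. The Poisson identity $E[N_s\varphi(N_s)]=smE\varphi(N_s+1)$ gives
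$$a(s)-b(s)=s^2E\chi(N_s+1+\beta),\qquad \chi(x)=\frac{m^2}{(x+1)^2}-\frac{2m}x+1.$$
The function $\chi$ is increasing on $(0,\infty)$, since $(x+1)^3/x^2\ge27/4>m$. So the expectation increases in $s$. It vanishes at $s=1$ by (1). Thus $a\le b$ on $[0,1]$.

Next, for $0\le t\le3$,
$$\frac{d^3}{dt^3}\{tI(t)\}=\int_0^1(1-z)^2\{3-t(1-z)\}e^{-t(1-z)}z^\beta\log(1/z)\,dz>0.$$
So $b'''>0$ on $[0,1]$. Taylor's formula at $s=1$, together with (9) and $\tau\ge0$, gives
$$v-b(s)\ge b'(1)(1-s)-\tfrac12b''(1)(1-s)^2\ge\tfrac12v(2-EW^2)(1-s)^2.$$
By (10), $2-EW^2\ge\beta^2$. Since $EW^2\le mEW\le m$, also $2-EW^2\ge2-m$. Using the first bound for $m\ge1.7$ (Lemma 7) and the second for $m\le1.7$, we obtain $2-EW^2\ge0.3$. Consequently,
$$V-\frac k{m^2}R(\theta,\delta^*)\ge\kappa\{v-b(s)\}-(1-s)^2\ge\Big(\frac{0.3\,\kappa}{11}-1\Big)(1-s)^2.$$
The coefficient is positive for $\kappa\ge37$. Lemmas 3(b) and 4(a) finish the proof. □

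**Remark 1.** Some restriction on $k$ is needed in Theorem 3(b). For $k=2$ we always have $r<1$, and the proof of (a) then excludes every $nm>2$. We do not claim that 38 is the smallest admissible dimension, and we have not determined the least favourable prior for $nm>c_2$.
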